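# The Width Needed to Learn Optimal Power Allocations in Rayleigh Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a resource allocation policy in the dual domain is nearly optimal when the parameterization is nearly universal. This paper determines how wide a fully connected neural network must be for that conclusion to hold in the interference channel with $m$ links and independent Rayleigh fading. If the first hidden layer has $m^\kappa$ neurons, the primal and dual optimal sum rates are both $(V(\kappa)+o(1))\log m$, where $V$ is the value of a deterministic optimization problem. We show that $V(\kappa)=\kappa$ up to $\kappa=1$, that $V$ is then constant until exactly $\kappa=1+1/e$, and that it increases strictly from there to $\kappa=2$. Asymptotic optimality therefore requires width $m^{2-o(1)}$, whatever the depth, weights, and activations. We also show that $V(2)>1.09$, so continuous power control beats the known $\log m$ throughput of on–off control by a constant factor.

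## I. Introduction

A large wireless network can profit from fading, because at every instant some links have strong direct channels and interfere little with one another. Finding these links and setting their powers requires a policy $\mathbf p(\mathbf h)$ that maps the fading state to a power vector. Eisen, Zhang, Chamon, Lee, and Ribeiro [1] proposed to represent this policy by a fully connected deep neural network (DNN) and to train it in the dual domain. They bound the loss of optimality in terms of the approximation error of the parameterization, and conclude that the loss vanishes as the layers grow.

Later work extends this analysis to general constrained learning [2], to the feasibility of the trained model [3], and to pointwise constraints [4]. These guarantees also take the approximation error as an input, so they do not say how large a DNN a given wireless system needs. Sufficient sizes are known for imitating the WMMSE heuristic [5], and fully connected networks are observed to scale worse than graph neural networks [6]. Sum rate maximization is NP-hard [7], but that concerns worst-case channels.

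We study the interference channel of [1, Example 2] with $m$ links and the Rayleigh fading used in the simulations of [1]. The first contribution is an unconditional answer for this system:

> **(C1)** For every exponent $\kappa\in(0,2]$, we characterize to first order the best sum rate of a DNN with $m^\kappa$ neurons in its first hidden layer. The same formula gives the optimal dual value (Theorem 1).

The closest earlier result is due to Ebrahimi, Maddah-Ali, and Khandani [8]. They show that the best on–off policy has throughput $\log m$ to first order, and that thresholding the $m$ direct gains achieves it. A wider network can also measure cross gains, and one might expect a steady return on this information. There is none for a long range of widths:

> **(C2)** The sum rate stays at $(1+o(1))\log m$ for all widths from $m$ to $m^{1+1/e}$. The exponent $1+1/e$ is sharp (Theorem 2), also when all hidden neurons are counted (Proposition 1).

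Past this threshold every increase of the exponent helps. This limits any quantitative version of the near-optimality results of [1]:

> **(C3)** The dual value is a $1-o(1)$ fraction of the unparameterized optimum if and only if the first layer has at least $m^{2-o(1)}$ neurons (Corollary 1).

On–off control is close to optimal in simulations [10], while large gains from continuous power control are known for specially designed topologies [11]. Our construction shows a gain in the symmetric random model:

> **(C4)** With continuous powers, the optimal sum rate exceeds $1.09\log m$ for all large $m$ (Example 2 and Theorem 1).

Achievability uses the second moment method for cliques in random graphs [12]. Random graph results were applied to link selection in [9]. The converse reduces arbitrary linear measurements to readings of individual gains. It combines the reweighting lemma of [13], a matrix Chernoff bound [14], and the Gaussian mechanism argument from differential privacy [15].

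## II. Optimal Power Allocation in the Interference Channel

Let $h^{ji}$ be the power gain from transmitter $j$ to receiver $i$. The $m^2$ entries of $\mathbf h$ are independent exponential variables with mean one. With unit noise and natural logarithms, the signal to interference plus noise ratio (SINR) and the sum rate are

$$
\gamma^i=\frac{h^{ii}p^i}{1+\sum_{j\ne i}h^{ji}p^j},\qquad R(\mathbf p,\mathbf h)=\sum_{i=1}^m\log(1+\gamma^i).
$$

Fix a peak power $p_{\max}>0$ and an average power $p_0>0$, both independent of $m$. The design problem over measurable policies is

$$
P^*=\sup\Big\{\mathbb E R(\mathbf p(\mathbf h),\mathbf h):\ \mathbf p(\mathbf h)\in[0,p_{\max}]^m,\ \ \mathbb E\,\mathbf p(\mathbf h)\le p_0\mathbf 1\Big\}. \tag{1}
$$

Throughout, $L=\log m$ and $\kappa_0=1+1/e$.

### A. Learning formulations

Let $\Phi_k$ be the set of fully connected ReLU networks with biases, input $\mathbf h$, at most $k$ neurons in the first hidden layer, and outputs clipped to $[0,p_{\max}]$. The number and sizes of later layers are unrestricted. Let $P_k^*$ be the value of (1) restricted to $\Phi_k$. Its dual value is

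$$
D_k^*=\inf_{\boldsymbol\mu\ge0}\ \sup_{\boldsymbol\phi\in\Phi_k}\ \mathbb E\big[R(\boldsymbol\phi(\mathbf h),\mathbf h)+\boldsymbol\mu^T(p_0\mathbf 1-\boldsymbol\phi(\mathbf h))\big].
$$

Dualizing the ergodic rate constraints as well, as is done in [1], gives a value between $P_k^*$ and $D_k^*$. Our results therefore apply to that value too.

The converse covers a larger class. A *$k$-measurement policy* is any measurable map

$$
\mathbf p=\boldsymbol\psi(\mathbf W\mathbf h,\omega)\in[0,p_{\max}]^m,
$$

where $\mathbf W$ is a fixed $k\times m^2$ matrix and $\omega$ is independent randomness. This allows arbitrary activations and the stochastic output layers of [1]. Let $U_k$ be the supremum of $\mathbb ER$ over these policies, with no average power constraint. Weak duality and the choice $\boldsymbol\mu=0$ give

$$
P_k^*\le D_k^*\le U_k,\qquad P_{m^2}^*\le P^*\le U_{m^2}. \tag{2}
$$

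## III. Value of the Parameterized Problem

We describe the active links by grouping them into classes. Class $a$ has about $n_aL$ links, chosen from a pool of $m^{b_a}$ candidates. These links use power $p_a$ and have direct gain $g_aL$. The average gain from class $c$ to class $a$ is $\delta_{ca}$. The large deviation cost of such an average is

$$
I(\delta)=\delta-1-\log\delta .
$$

**Definition 1.** A *profile* is a finite set of classes with numbers $n_a,p_a>0$, $g_a,b_a\ge0$, and $\delta_{ca}\in(0,1]$. It is *$\kappa$-admissible* if:

- **(A1)** $b_a\le\min\{1,\kappa\}$ for all $a$.
- **(A2)** $\delta_{ca}<1$ only if $b_a+b_c\le\kappa$.
- **(A3)** For every set $\mathcal U$ of classes,
$$
\sum_{a\in\mathcal U}n_ag_a+\sum_{a,c\in\mathcal U}n_an_cI(\delta_{ca})\le\sum_{a\in\mathcal U}n_ab_a .
$$

Its *value* is

$$
v=\sum_an_a\log(1+\gamma_a),\qquad \gamma_a=\frac{p_ag_a}{\sum_cn_cp_c\delta_{ca}} .
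$$

We let $V(\kappa)$ be the supremum of $v$ over $\kappa$-admissible profiles.

Condition (A2) reflects the $m^{b_a+b_c}$ measurements needed to see the gains between two pools. Condition (A3) says that the pools offer enough choices to find the required atypical gains.

We use two consequences of the definition. First, *scaling* all $n_a,g_a,b_a$ by $\theta>0$ preserves (A3) and multiplies $v$ by $\theta$. Second, integrating (A3) over the level sets of any weights $y_a\ge0$ gives

$$
\sum_an_ay_ag_a+\sum_{a,c}n_an_c\min\{y_a,y_c\}I(\delta_{ca})\le\sum_an_ay_ab_a . \tag{3}
$$

**Example 1 (Direct gains only).** Take one class with $\delta=1$ and $g=b=\min\{1,\kappa\}$. Its value $n\log(1+g/n)$ tends to $g$ as $n\to\infty$. Thus $V(\kappa)\ge\min\{1,\kappa\}$.

**Example 2 (Two power levels).** Let $\kappa=1+\alpha$ with $0<\alpha\le1$. We combine a few loud links with many quiet links that are weakly coupled to them:

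| Class | $n_a$ | $p_a$ | $b_a$ | $g_a$ |
|---|---|---|---|---|
| 1 | $\sigma$ | $1$ | $\alpha$ | $\alpha-\sigma I(\delta')$ |
| 2 | $N$ | $\nu/N$ | $1$ | $1-2\sigma I(\delta)$ |

Set $\delta_{11}=\delta'$, $\delta_{12}=\delta_{21}=\delta$, and $\delta_{22}=1$. Substitution in (A1)–(A3) shows that the profile is admissible whenever $g_1,g_2\ge0$. As $N\to\infty$, its value tends to

$$
\sigma\log\Big(1+\frac{g_1}{\sigma\delta'+\nu\delta}\Big)+\frac{\nu g_2}{\nu+\sigma\delta}. \tag{4}
$$

Take $\delta'=1$ and $\nu=\delta$. At $\sigma=0$, expression (4) equals one and its derivative in $\sigma$ is

$$
1+\log(\alpha+\delta^2)-2\delta .
$$

If $\alpha>1/e$, this is positive for small $\delta$. Hence $V(\kappa)>1$ for $\kappa>\kappa_0$.

For $\alpha=1$, take instead $\sigma=0.2$, $\delta'=0.03$, $\delta=0.16$, and $\nu=1/16$. Then $g_1>0.4926$ and $g_2>0.6029$, and the two terms of (4) exceed $0.6917$ and $0.3987$. Hence $V(2)>1.09$.

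The next theorem shows that every profile can be realized and that no policy does better.

**Theorem 1.** *Fix $\kappa\in(0,2]$ and let $k=\lfloor m^\kappa\rfloor$. As $m\to\infty$,*

$$
\lim\frac{P_k^*}{\log m}=\lim\frac{D_k^*}{\log m}=\lim\frac{U_k}{\log m}=V(\kappa),\qquad \lim\frac{P^*}{\log m}=V(2).
$$

*Proof.* See Appendix A. ∎

## IV. Suboptimality of the Dual Problem

The exponent $1+1/e$ arose in Example 2 from one particular construction. It remains the threshold when any number of pools and power levels is allowed.

**Theorem 2.** *The function $V$ has the following properties.*

1. *$V(\kappa)=\min\{1,\kappa\}$ for $0<\kappa\le1+1/e$.*
2. *$V(\kappa)>1$ for $\kappa>1+1/e$, and $(V(\kappa)-1)/\kappa$ is nondecreasing on $[1,2]$. In particular, $V$ is strictly increasing on $[1+1/e,2]$.*
3. *$1.09<V(2)\le 2/\kappa_0<1.47$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $k$ depend on $m$ in any way.*

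1. *If $k=m^{o(1)}$, then $D_k^*/P^*\to0$.*
2. *If $k\le m^{1+1/e}$, then $\limsup D_k^*/P^*<0.92$.*
3. *$D_k^*/P^*\to1$ if and only if $k\ge m^{2-o(1)}$.*

*The same statements hold for $P_k^*$.*

*Proof.* Both values are nondecreasing in $k$ and at most $U_{m^2}=(V(2)+o(1))L$. Parts 1 and 2 follow from Theorems 1 and 2. For part 3, Theorem 2 gives $V(\kappa)<V(2)$ for $\kappa<2$, while scaling gives $V(\kappa)\ge(\kappa/2)V(2)$. ∎

At every polynomial width, then, the duality gap $D_k^*-P_k^*$ is $o(\log m)$. The gap $P^*-D_k^*$ studied in [1] is nevertheless of order $\log m$ for every $\kappa<2$. It comes from information discarded by the first layer, which later layers cannot recover.

**Remark 1.** These results are asymptotic and make no numerical prediction for small systems. They are consistent with the interference experiments of [1], where the first layer is wider than the input. They do not restrict architectures in which $\mathbf h$ also enters later layers, such as graph neural networks.

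## V. Deep Neural Networks of Limited Total Size

The class $\Phi_k$ allows very wide later layers. They are not needed to reach the plateau or to leave it.

**Proposition 1.** *Restrict $\Phi_k$, with $k=\lfloor m^\kappa\rfloor$, to networks with at most $k$ hidden neurons in total. Then $P_k^*/\log m\to\min\{1,\kappa\}$ for $\kappa\le\kappa_0$, and $\liminf P_k^*/\log m>1$ for $\kappa>\kappa_0$. Bounded depth suffices.*

*Proof.* The upper bound follows from Theorems 1 and 2. For $\kappa>\kappa_0$, choose $\alpha\in(1/e,\kappa-1)$ and a profile from Example 2 with $\delta'=1$ and value above one. Rescale its powers to lie below $\min\{p_0,p_{\max}\}$. Fix a pool of $\lceil m^\alpha\rceil$ links and a small $\epsilon>0$.

Let $S_1$ be the first $\lfloor\sigma L\rfloor$ links of the pool with direct gain at least $(\alpha-\epsilon)L$. Let $S_2$ be the first $\lfloor NL\rfloor$ links $j$ outside the pool with

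$$
h^{jj}\ge(g_2-\epsilon)L,\qquad \sum_{i\in S_1}h^{ij}\le\delta\sigma L,\qquad \sum_{i\in S_1}h^{ji}\le\delta\sigma L .
$$

About $m^\epsilon$ links qualify for $S_1$. Given a full $S_1$, the outside links qualify independently, each with probability $m^{-1+\epsilon-o(1)}$ by Cramér's theorem. Both sets are thus filled with probability tending to one. The cross gains within each set have not been examined and have mean one. By Jensen's inequality, the expected sum rate is at least $(v-O(\epsilon)-o(1))L$.

A comparison is computed by a steep ramp of two ReLUs. Selecting the first qualifying links is a comparison with a prefix sum. The product of a bit $z$ and a gain $h\le B$ is $[h-B(1-z)]_+$. A network of bounded depth with $O(m^{1+\alpha})$ neurons therefore computes the policy outside an event of arbitrarily small probability.

Using only $S_1$, with $\alpha$ just below $\min\{1,\kappa\}$ and $\sigma$ large, gives the remaining lower bound. ∎

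## VI. Conclusion

We determined the first-order tradeoff between first-layer width and sum rate in the Rayleigh interference channel. The rate grows until the width reaches $m$, stalls until $m^{1+1/e}$, and approaches the optimum only at width $m^{2-o(1)}$. Thus the near-optimality of fully connected policies in [1] cannot be obtained with a first layer that compresses the channel matrix by a polynomial factor. We have not found a closed form for $V$ beyond the threshold, and we do not know whether networks of polynomial total size attain $V(2)$.

## Appendix A: Proof of Theorem 1

By (2), it suffices to show that $P_k^*\ge(V(\kappa)-o(1))L$ and $U_k\le(V(\kappa)+o(1))L$. Appendix B, which does not use this appendix, shows that $V$ is finite. All estimates are for sufficiently large $m$.

If $X_1,\dots,X_N$ are independent unit exponentials, $c_i\in[0,1]$, and $x>0$, then

$$
\mathbb P\Big(\sum_ic_i(1-X_i)\ge x\Big)\le e^{-x^2/(2N)}, \tag{5}
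$$

because $\mathbb Ee^{\theta(1-X_i)}=e^\theta/(1+\theta)\le e^{\theta^2/2}$ for $\theta\ge0$.

### A. Achievability

Fix an admissible profile and scale it by a factor slightly below one. For all small $\epsilon>0$ we then have $b_a+\epsilon<\min\{1,\kappa\}$, and $b_a+b_c+2\epsilon<\kappa$ whenever $\delta_{ca}<1$. The value depends only on ratios of powers, so assume $p_a<\min\{p_0,p_{\max}\}$.

Fix disjoint pools of $\lceil m^{b_a+\epsilon}\rceil$ links. The policy reads their direct gains, and reads the cross gains from pool $c$ to pool $a$ when $\delta_{ca}<1$. This is at most $k$ gains. Write $g_i,b_i,\delta_{ji}$ for the parameters of the pools that contain links $i$ and $j$.

A *selection* $S=\bigcup_aS_a$ takes $\lfloor n_aL\rfloor$ links from each pool $a$. For a set $U$ of pool links, define

$$
\Lambda_U=\prod_{i\in U}m^{g_i}\mathbf 1\{h^{ii}\ge g_iL\}\prod_{i,j\in U,\ j\ne i}\delta_{ji}^{-1}e^{-(1/\delta_{ji}-1)h^{ji}} .
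$$

The factors are independent and have mean one. Let $A_S$ be the event that both of the following hold:

- $\Lambda_U\le\prod_{i\in U}m^{b_i+\epsilon/2}$ for all $U\subseteq S$.
- Whenever $\delta_{ca}<1$, the cross gains from $S_c$ to $S_a$ sum to at most $(1+\epsilon)\delta_{ca}|S_c||S_a|$.

Both $\Lambda_S$ and $A_S$ depend only on gains in $S\times S$ that are read.

Under the law with density $\Lambda_S$, the cross gains in $S$ are $h^{ji}=\delta_{ji}X^{ji}$ with independent unit exponentials $X^{ji}$. For nonempty $U\subseteq S$,

$$
\log\Lambda_U=L\sum_{i}g_i+\sum_{j\ne i}I(\delta_{ji})+\sum_{j\ne i}(1-\delta_{ji})(1-X^{ji}),
$$

with all indices in $U$. Apply (3) with $y_a=|U\cap S_a|/(n_aL)\le1$ and use $y_ay_c\le\min\{y_a,y_c\}$. This bounds the first two terms together by $L\sum_{i\in U}b_i$. By (5), the last term exceeds $\epsilon|U|L/2$ with probability at most $e^{-\epsilon^2L^2/8}$. There are only $2^{O(L)}$ sets $U$, and the second condition in $A_S$ follows from the law of large numbers. Hence $\mathbb E[\Lambda_S\mathbf 1_{A_S}]\to1$.

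Let $Z$ be the average of $\Lambda_S\mathbf 1_{A_S}$ over all selections, so that $\mathbb EZ\to1$. Integrating out the gains outside $S\times S$ gives

$$
\mathbb E[\Lambda_S\mathbf 1_{A_S}\Lambda_{S'}]=\mathbb E[\Lambda_S\mathbf 1_{A_S}\Lambda_{S\cap S'}]\le\prod_{i\in S\cap S'}m^{b_i+\epsilon/2}.
$$

A uniformly random selection $S'$ contains a given $U\subseteq S$ with probability at most $\prod_{i\in U}O(L)m^{-b_i-\epsilon}$. Summing over $U$ yields

$$
\mathbb EZ^2\le\big(1+O(L)m^{-\epsilon/2}\big)^{O(L)}\to1 .
$$

Therefore $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$.

When $Z>0$, take the first selection with $\Lambda_S\mathbf 1_{A_S}>0$ and give power $p_a$ to the links in $S_a$. All other powers are zero. Unread gains have conditional mean one, and a link's rate is convex in its interference. Jensen's inequality, over the unread gains and the links of $S_a$, bounds the conditional expected rate of $S_a$ from below by

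$$
\lfloor n_aL\rfloor\log\Big(1+\frac{p_ag_aL}{1+(1+\epsilon)L\sum_cn_cp_c\delta_{ca}}\Big).
$$

The expected sum rate is thus at least $(v/(1+\epsilon)-o(1))L$.

A first ReLU layer can copy the gains that are read, since they are nonnegative. ReLU networks with one hidden layer and biases are dense in the continuous functions on any compact set [16]. By Lusin's theorem, a second hidden layer can therefore approximate our policy in probability. Since $R\le p_{\max}\sum_ih^{ii}$, the expected rates converge by dominated convergence. The power constraints hold strictly, so close approximations are feasible. This proves achievability.

### B. Converse

Set

$$
\ell=\log L,\qquad s=\lceil e^{\ell^2}\rceil=m^{o(1)},\qquad \tau=L^{-2}.
$$

Let $\Pi$ be the set of power vectors whose entries are nonnegative integer multiples of $\tau$ and sum to at most $s\tau$. No peak constraint is imposed on $\Pi$. Each such vector has at most $s$ active links, and $|\Pi|\le(m+1)^s$.

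Let $\bar R(\mathbf p,\mathbf h)$ equal $R(\mathbf p,\mathbf h)$ if all direct and cross gains among active links are at most $5L$, and zero otherwise. On $\Pi$ we have $\bar R\le5Ls\tau\le s$.

The converse follows by applying the next three lemmas in order. Their error terms are uniform over policies.

**Lemma 1.** *For every $k$-measurement policy $\mathbf p$ there is a $\Pi$-valued policy $\mathbf p'=\boldsymbol\psi'(\mathbf W\mathbf h,\omega')$ with*

$$
\mathbb ER(\mathbf p,\mathbf h)\le(1+o(1))\,\mathbb E\bar R(\mathbf p',\mathbf h)+o(L).
$$

*Proof.* Put $Q=s\tau/2$, $q=\lceil3L/\ell^2\rceil$, and $x=2qL/Q$, so that $\log(1/x)\ge0.9\ell^2$. Call $\mathbf h$ *regular* if all its entries are at most $5L$ and no $q\times q$ submatrix has all entries at most $x$. Regularity fails with probability at most $m^{-3}+m^{2q}x^{q^2}\le2m^{-3}$. Since $R\le p_{\max}\sum_ih^{ii}$, the Cauchy–Schwarz inequality shows that irregular states contribute $o(1)$. Fix a regular $\mathbf h$.

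Let $P=\sum_jp^j$. If $P=0$, set $\mathbf p'=0$. Otherwise let $\tilde{\mathbf p}=Q\mathbf p/P$, which has the same effect as changing the noise power to $P/Q$. If $P\le Q$, no rate decreases.

Suppose $P>Q$. Links whose interference under $\mathbf p$ is at least $LP/Q$ lose at most a factor $1+1/L$ of their rate. We claim that fewer than $q$ links remain. If a set $B$ of $q$ links had smaller interference, then

$$
\sum_{j\notin B}p^j\sum_{i\in B}h^{ji}\le xP/2 .
$$

The transmitters $j\notin B$ with $\sum_{i\in B}h^{ji}\le x$ would then have total power at least $P/2-qp_{\max}\ge qp_{\max}$. There would be at least $q$ of them, contradicting regularity. The remaining links thus have total rate at most $q\log(1+5Lp_{\max})=o(L)$.

Next, round each $\tilde p^j$ independently to an adjacent multiple of $\tau$, preserving its mean. By Jensen's inequality, rounding the interferers cannot lower a link's expected rate. As a function of its own power $p$, the rate is $\log(1+cp)$ with $c\le5L$. Its derivative varies by a factor of at most $1+5L\tau$ on each grid interval, so rounding $p$ loses at most this factor.

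Finally, replace the rounded vector by zero if its total $T$ exceeds $2Q$. Since $\mathbb ET=Q$ and $\operatorname{Var}T\le\tau Q$, this costs at most

$$
5L\,\mathbb E[T\mathbf 1\{T>2Q\}]\le10L\operatorname{Var}(T)/Q=o(1).
$$

The resulting $\mathbf p'$ depends only on $\mathbf p$ and fresh randomness. ∎

The second lemma uses two published results.

**Theorem 3** ([13, Lemma 1]). *For any finite family $\mathbf a_e\in\mathbb R^k$ and any $\eta>0$, there are weights $w_e\in[0,1]$, at most $k/\eta$ of them different from one, such that $\mathbf M=\sum_ew_e\mathbf a_e\mathbf a_e^T$ satisfies $w_e\mathbf a_e\mathbf a_e^T\preceq\eta\mathbf M$ for all $e$.*

**Theorem 4** ([14, Theorem 1.1]). *Let $\mathbf X_e$ be independent positive semidefinite $d\times d$ matrices of norm at most $\eta$, with $\sum_e\mathbb E\mathbf X_e\succeq\mu\mathbf I$. Then $\sum_e\mathbf X_e\succeq(\mu/2)\mathbf I$ except with probability at most $de^{-\mu/(8\eta)}$.*

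**Lemma 2.** *For every $\mathbf W$ with $k$ rows there is a set $\mathcal E$ of at most $K=ks^{12}$ entries of $\mathbf h$ with the following property. Obtain $\mathbf h'$ from $\mathbf h$ by independently redrawing all entries outside $\mathcal E$. Then every $\Pi$-valued policy $\mathbf p=\boldsymbol\psi(\mathbf W\mathbf h,\omega)$ satisfies*

$$
\mathbb E\bar R(\mathbf p,\mathbf h)\le(1+o(1))\,\mathbb E\bar R(\mathbf p,\mathbf h')+o(1).
$$

*Proof.* Apply Theorem 3 to the columns $\mathbf a_e$ of $\mathbf W$ with $\eta=s^{-12}$, and let $\mathcal E=\{e:w_e<1\}$. Fix $\mathbf u\in\Pi$, and let $F$ be the set of at most $s^2$ entries among its active links. Define $\pi(\mathbf x)=\mathbb P(\mathbf p=\mathbf u\mid\mathbf h_F=\mathbf x)$. We claim that

$$
\pi(\mathbf x')\le e^{2/s}\pi(\mathbf x)+e^{-s^2/3} \tag{6}
$$

whenever $\mathbf x,\mathbf x'\in[0,5L]^F$ agree on $F\cap\mathcal E$.

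The law $\mathcal N(1,s^{-2})$ conditioned on $[0,2]$ has density at most $s/2$. The exponential density exceeds $1/8$ on that interval. The exponential law is therefore a mixture in which this truncated Gaussian has weight $1/(4s)$. Generate the entries outside $F$ from this mixture, and let $J$ be the set of those drawn from the Gaussian component. Removing the truncation changes their joint law by at most $2m^2e^{-s^2/2}$ in total variation.

We have

$$
\mathbb E\sum_{e\in J}w_e\mathbf a_e\mathbf a_e^T\succeq\frac{1-s^2\eta}{4s}\mathbf M\succeq\frac{\mathbf M}{8s}.
$$

Apply Theorem 4 on the range of $\mathbf M$, in coordinates where $\mathbf M$ is the identity. Except with probability $m^2e^{-s^{11}/64}$,

$$
\boldsymbol\Sigma:=s^{-2}\sum_{e\in J}\mathbf a_e\mathbf a_e^T\succeq\frac{\mathbf M}{16s^3}.
$$

Condition on such a $J$, on $\mathbf h_F$, and on the non-Gaussian entries. Then $\mathbf W\mathbf h$ is Gaussian with covariance $\boldsymbol\Sigma$. For $e\notin\mathcal E$ we have $\mathbf a_e\mathbf a_e^T\preceq16s^{-9}\boldsymbol\Sigma$. Changing $\mathbf x$ to $\mathbf x'$ thus shifts the mean within the range of $\boldsymbol\Sigma$, by a Mahalanobis distance

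$$
d\le s^2\cdot5L\cdot4s^{-9/2}\le s^{-2}.
$$

Under the shifted Gaussian, the log likelihood ratio has law $\mathcal N(d^2/2,d^2)$. It exceeds $2/s$ with probability at most $e^{-s^2/2}$. Adding the three error terms proves (6).

Given any $\mathbf h'_F\in[0,5L]^F$, the vector $\mathbf h_F$ lies in the same cube with probability at least $1-m^{-3}$. Apply (6) to this pair, multiply by $\bar R(\mathbf u,\mathbf h')$, and take expectations. Since $\mathbf h$ and $\mathbf h'$ have the same law, and $\mathbf p$ is independent of $\mathbf h'_F$ given $\mathbf h_F$,

$$
(1-m^{-3})\,\mathbb E[\mathbf 1\{\mathbf p=\mathbf u\}\bar R(\mathbf u,\mathbf h)]\le e^{2/s}\,\mathbb E[\mathbf 1\{\mathbf p=\mathbf u\}\bar R(\mathbf u,\mathbf h')]+se^{-s^2/3}.
$$

Sum over $\mathbf u\in\Pi$ and use $s(m+1)^se^{-s^2/3}\to0$. ∎

**Lemma 3.** *Let $\mathcal E$ be a fixed set of at most $K=m^{\kappa+o(1)}$ entries. Suppose that $\mathbf p\in\Pi$ is random and that the entries of $\mathbf h$ outside $\mathcal E$ are independent of $(\mathbf p,\mathbf h_{\mathcal E})$. Then $\mathbb E\bar R(\mathbf p,\mathbf h)\le(V(\kappa)+o(1))L$.*

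*Proof.* Fix a small $\epsilon>0$. We extract a nearly admissible profile from the active links.

*Step 1: pool sizes.* Write $i\sim j$ if $(i,j)$ or $(j,i)$ is in $\mathcal E$, allowing $i=j$. Let $d(i)=|\{j:j\sim i\}|$, so that $\sum_id(i)\le2K$. Permuting the links with $d(i)=0$ in $\mathbf p$ does not change the conditional law of the rate given $(\mathbf p,\mathbf h_{\mathcal E})$. We may therefore assume that the active ones always lie in a fixed set of at most $s$ such links, and delete the others.

For a list $C$ of $\lceil\sqrt L\rceil$ links, set $N_C(i)=1$ if $d(i)=0$, and otherwise

$$
N_C(i)=\min\Big\{m,\ \frac{2K}{d(i)},\ \min_{z\in C,\ z\sim i}d(z)\Big\},
$$

where an empty minimum is infinite. Bounding the reciprocal of a minimum by the sum of the reciprocals gives

$$
1\le N_C(i)\le\min\{m,2K\},\qquad \sum_i\frac1{N_C(i)}\le2+|C|+s\le2s. \tag{7}
$$

*Step 2: two typical events.* Consider all lists $C$, all families of at most $\ell^7$ disjoint sets $S_a$ of at least $L^{3/4}$ links each, and all $\delta_{ca}\in\{1/s,2/s,\dots,1\}$. The first event is that, for every such choice and with $S=\bigcup_aS_a$,

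$$
(1-\epsilon)\sum_{i\in S}h^{ii}+\sum_{a,c}\ \sum_{\substack{i\in S_a,\ j\in S_c\\ j\ne i}}\Big[\log\frac1{\delta_{ca}}-\Big(\frac1{\delta_{ca}}-1\Big)h^{ji}\Big]\le\sum_{i\in S}\big(\log N_C(i)+\epsilon L\big). \tag{8}
$$

The exponential of the left side has mean $\epsilon^{-|S|}$. A fixed choice therefore fails with probability at most $\prod_{i\in S}(\epsilon m^\epsilon N_C(i))^{-1}$. By (7), the sum over families with $|S|=n$ is at most

$$
\Big(\frac{2s\ell^7}{\epsilon m^\epsilon}\Big)^n\le m^{-\epsilon n/2}.
$$

Here $n\ge L^{3/4}$, and there are $m^{O(\sqrt L)}$ choices of $C$ and $(\delta_{ca})$. The event fails with probability at most $1/m$.

The second event is that all sets $S,S'$ of at least $L^{3/4}$ active links satisfy

$$
\sum_{(j,i)\in(S\times S')\setminus\mathcal E,\ j\ne i}(1-h^{ji})\le\epsilon|S||S'|. \tag{9}
$$

Condition on $\mathbf p$ and use (5). The failure probability is at most $\sum_{x,y\ge L^{3/4}}s^{x+y}e^{-\epsilon^2xy/2}\le1/m$.

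Since $\bar R\le s$, failures contribute $o(1)$ to the expectation. From now on, fix an outcome where both events hold and $R=\bar R\ge\epsilon L$. Write $r^i=\log(1+\gamma^i)$.

*Step 3: choice of $C$.* Call $(i,j)$ *exceptional* if $i\sim j$ and $N_C(i)N_C(j)>2K$. If some $z\in C$ has $z\sim i$ and $d(z)\le d(j)$, then $N_C(i)N_C(j)\le d(j)\cdot2K/d(j)$, so the pair is not exceptional.

Fix $i$, and draw $j$ and the members of $C$ independently with probabilities proportional to the rates. For $(i,j)$ to be exceptional, $j$ must be the unique sample of smallest degree among the samples adjacent to $i$. By symmetry, this has probability at most $1/(|C|+1)$. Averaging over $i$ shows that some $C$ satisfies

$$
\sum_{(i,j)\ \text{exceptional}}r^ir^j\le R^2/\sqrt L. \tag{10}
$$

*Step 4: classes.* Discard the active links with $\gamma^i<1/s$, whose total rate is at most one. For the others, $p^i$, $\gamma^i$, and $h^{ii}$ lie in $[s^{-2},s]$. Group these links so that each of

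$$
\log p^i,\qquad\log\gamma^i,\qquad\log h^{ii},\qquad L^{-1}\log N_C(i)
$$

varies by at most $\epsilon$ within a group. This needs $O(\ell^6/\epsilon^4)\le\ell^7$ groups. Discard the groups with total rate below $R/\ell^8$, losing at most $R/\ell$. Call the remaining groups $S_a$. Since $r^i\le2\ell^2$, each has at least $L^{3/4}$ links.

Let $x_{ca}$ be the average cross gain from $S_c$ to $S_a$, and let $\beta_a=\max_{i\in S_a}L^{-1}\log N_C(i)$. Define a profile by

$$
n_a=\frac{|S_a|}L,\qquad p_a=\min_{i\in S_a}p^i,\qquad g_a=\min_{i\in S_a}\frac{h^{ii}}L,\qquad b_a=\frac{\beta_a+\epsilon}{1-\epsilon}.
$$

Set $\delta_{ca}=1$ if $x_{ca}\ge1-2\epsilon$. Otherwise let $\delta_{ca}$ be $x_{ca}$ rounded up to a positive multiple of $1/s$.

*Step 5: admissibility.* By (7), condition (A1) holds up to $O(\epsilon)$.

The block from $S_c$ to $S_a$ has at least $(1-\epsilon)|S_a||S_c|$ cross gains. The bracket in (8) averages at least $I(\delta_{ca})$ over this block, because either $x_{ca}\le\delta_{ca}$ or $\delta_{ca}=1$. Applying (8) to each subfamily and dividing by $(1-\epsilon)L^2$ gives (A3).

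Suppose that $\beta_a+\beta_c>\kappa+3\epsilon$. Then $N_C(i)N_C(j)>m^{\kappa+\epsilon}>2K$ throughout the block, so all its entries in $\mathcal E$ are exceptional. Every $i\in S_a$ has $r^i\ge e^{-\epsilon}R/(\ell^8|S_a|)$, and likewise for $S_c$. By (10), the fraction of the block in $\mathcal E$ is $O(\ell^{16}/\sqrt L)=o(1)$. Then (9) gives $x_{ca}\ge1-2\epsilon$, so $\delta_{ca}=1$. Thus (A2) holds up to $O(\epsilon)$.

Scaling by $1-O(\epsilon)$, with a constant depending on $\kappa$, makes the profile admissible. Its value before scaling is therefore at most $(1+O(\epsilon))V(\kappa)$.

*Step 6: rate.* We have $x_{ca}+1/s\ge(1-2\epsilon)\delta_{ca}$ and $\sum_c|S_c|p_c/s\le\tau\le1$. The noise plus interference, averaged over $S_a$, is thus at least

$$
1+(1-\epsilon)\sum_c|S_c|p_cx_{ca}\ge(1-3\epsilon)L\sum_cn_cp_c\delta_{ca}.
$$

Some link in $S_a$ consequently has SINR at most $e^{2\epsilon}\gamma_a/(1-3\epsilon)$, and so all of them have SINR at most $(1+O(\epsilon))\gamma_a$. Summing their rates gives

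$$
R(1-1/\ell)-1\le(1+O(\epsilon))V(\kappa)L .
$$

Take expectations, let $m\to\infty$, and then let $\epsilon\to0$. ∎

The pair $(\mathbf p,\mathbf h')$ of Lemma 2 satisfies the hypothesis of Lemma 3. This completes the proof of Theorem 1.

## Appendix B: Proof of Theorem 2

We first eliminate the powers from (3). Classes with $g_a=0$ can be deleted without lowering the value. For the others, put

$$
r_a=\log(1+\gamma_a),\qquad t_a=1-e^{-r_a},\qquad T=\sum_an_at_a .
$$

Then $\gamma_a=t_ae^{r_a}$. The inequalities $r\le2\sinh(r/2)$ and $1+r\le e^r$ give

$$
r_a\le t_ae^{r_a/2},\qquad r_a\le t_a(1+r_a). \tag{11}
$$

For positive weights $y_a$, let

$$
d_{ac}=\sqrt{\delta_{ac}\delta_{ca}},\qquad y_{ac}=\min\{y_a,y_c\},\qquad z_{ac}=\sqrt{y_ay_c\gamma_a\gamma_c}.
$$

Substitute $g_a=\gamma_a\sum_cn_c\delta_{ca}p_c/p_a$ in (3) and average the $(a,c)$ and $(c,a)$ terms. The arithmetic–geometric mean inequality cancels the powers. It also gives $I(\delta_{ac})+I(\delta_{ca})\ge2I(d_{ac})$. Hence

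$$
\sum_{a,c}n_an_cK_{ac}\le\sum_an_ay_ab_a,\qquad K_{ac}:=d_{ac}z_{ac}+y_{ac}I(d_{ac}). \tag{12}
$$

Minimizing over $d_{ac}>0$ shows that

$$
K_{ac}\ge y_{ac}\log(1+z_{ac}/y_{ac}). \tag{13}
$$

If $d_{ac}=1$, $y_a\ge t_a$, and $y_c\ge t_c$, then (11) gives

$$
2K_{ac}=2z_{ac}\ge2t_at_ce^{(r_a+r_c)/2}\ge t_ar_c+t_cr_a. \tag{14}
$$

We need one more estimate. Write $u=t_ae^{(r_a+r_c)/2}$ and $\rho=r_a/(e^{r_a}-1)$. For $x>0$,

$$
1+u\sqrt x=(1-t_a)e^{r_a}+t_ae^{(r_a+r_c)/2}\sqrt x .
$$

Concavity of the logarithm and the identity $(1-t_a)r_a=t_a\rho$ yield

$$
2\log(1+u\sqrt x)\ge r_a+t_a(r_c+\rho+\log x). \tag{15}
$$

The exponent $1+1/e$ enters through the following lemma.

**Lemma 4.** *Let $b_a,b_c\in[1/e,1]$ with $b_a+b_c\le\kappa_0$, and let $y_a=t_a/b_a$ and $y_c=t_c/b_c$. Then $2K_{ac}\ge t_ar_c+t_cr_a$.*

*Proof.* By symmetry, assume $y_c\le y_a$. Then $z_{ac}/y_{ac}=u\sqrt{b_c/b_a}$. By (11) and (13), it suffices to prove

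$$
\frac2{b_c}\log\Big(1+u\sqrt{b_c/b_a}\Big)\ge r_a+t_a(1+r_c). \tag{16}
$$

Suppose first that $r_a\le2.3$. Since $\rho$ decreases with $r_a$, we have $\rho>1/4$. By Bernoulli's inequality, the left side of (16) is at least $2\log(1+u/\sqrt{b_ab_c})$. Apply (15) with $x=1/(b_ab_c)$. Since $\log x\ge\log(4/\kappa_0^2)>3/4$, we obtain (16).

Now suppose that $r_a>2.3$, and write $\beta=1-b_c\in[0,1-1/e]$. Then

$$
\log\frac{b_c}{b_a}\ge\log\frac{1-\beta}{1/e+\beta}\ge1-(1+e)\beta .
$$

For the last step, note that the middle expression equals one at $\beta=0$. Its derivative is $-\kappa_0/[(1-\beta)(1/e+\beta)]$, and the product in brackets is at least $1/e$ on this interval.

Apply (15) with $x=b_c/b_a$, and use $r_a/t_a=r_a+\rho$. The left side of (16) minus the right side, multiplied by $b_c/t_a$, is at least

$$
\beta(r_a+\rho-e)+\rho+\beta r_c\ge\beta(r_a+2\rho-e).
$$

This is nonnegative, because $r_a+2\rho=r_a\coth(r_a/2)$ is increasing and exceeds $2.8$ at $r_a=2.3$. ∎

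*Parts 1 and 3.* Take a $\kappa_0$-admissible profile. Replacing each $b_a$ by $\max\{b_a,1/e\}$ preserves admissibility. Set $y_a=t_a/b_a$. Pairs with $d_{ac}=1$ satisfy (14), and by (A2) all other pairs satisfy Lemma 4. Substitution in (12) gives $Tv\le T$. Hence $V(\kappa_0)\le1$.

A $\kappa$-admissible profile becomes $\kappa_0$-admissible after scaling by $1/\kappa$ if $\kappa\le1$, by one if $1\le\kappa\le\kappa_0$, and by $\kappa_0/\kappa$ if $\kappa\ge\kappa_0$. Therefore

$$
V(\kappa)\le\max\big\{\min\{1,\kappa\},\ \kappa/\kappa_0\big\}.
$$

Examples 1 and 2 supply the lower bounds.

*Part 2.* Example 2 shows that $V(\kappa)>1$ for $\kappa>\kappa_0$. For monotonicity, let $1\le\kappa<\kappa'\le2$ and take a $\kappa$-admissible profile. Call a class *small* if $b_a\le\kappa/2$, and let $T'$ be the sum of $n_at_a$ over small classes. By (A2), every pair with $d_{ac}<1$ contains a small class.

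Use the weights $y_a=t_a$. For $t_c\le t_a$, inequalities (13), (15) with $x=1$, and (11) give

$$
2K_{ac}\ge t_c(r_a+t_ar_c)\ge t_cr_a+t_ar_c-t_at_c .
$$

The final bound is symmetric in $a$ and $c$. Use it when $d_{ac}<1$, and use (14) otherwise. Then (12) gives $Tv-TT'\le T$, that is, $T'\ge v-1$.

For each small class, multiply $g_a$ by $\kappa'/\kappa$ and add $(\kappa'-\kappa)/2$ to $b_a$. Condition (A3) for a single class gives $g_a\le b_a\le\kappa/2$, so $g_a$ increases by no more than $b_a$ does. The new profile is therefore $\kappa'$-admissible. Since $\log(1+\gamma)$ is convex in $\log\gamma$ with slope $\gamma/(1+\gamma)$, the value increases by at least $T'\log(\kappa'/\kappa)$. Thus

$$
V(\kappa')-1\ge(V(\kappa)-1)\big(1+\log(\kappa'/\kappa)\big).
$$

Apply this along a geometric subdivision of $[\kappa,\kappa']$ and let the mesh tend to zero. We obtain $V(\kappa')-1\ge(\kappa'/\kappa)(V(\kappa)-1)$, as required. ∎
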